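\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ow}{\overline{\omega}}
\newcommand{\up}{\underline{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{The Limits of Market Segmentation in\\ Repeated Bertrand Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the largest profit that market segmentation can sustain in repeated Bertrand competition among identical firms, when a unit mass of consumers arrives each period and profits are publicly observed. The solution covers every number $n\ge2$ of firms, every discount factor $\delta\in(0,1)$ and every bounded distribution of positive willingness to pay. The largest profit is always positive, and an explicit private segmentation attains it. With linear demand, perfect price discrimination can be sustained if and only if $\delta\ge(1-1/n)^2$. If instead one consumer arrives each period, with willingness to pay bounded away from zero, then under stationary trigger schemes three sufficiently impatient firms can earn more than two.

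\medskip
\noindent\emph{Keywords:} Personalized Pricing, Bertrand Competition, Market Segmentation, Collusion
\end{abstract}

\newpage
{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

Competing firms increasingly price on consumer labels, and different firms may hold different labels for the same consumer. For a monopolist, the possible effects of such data are well understood.\footnote{See \citet{BBM15}. \citet{EGKL26} study static competition with differentiated goods.} For Bertrand competitors who meet once, \citet{XZZ26a} prove that data cannot generate any profit when willingness to pay (WTP) is bounded.

That theorem is the benchmark for a further question: how much collusion can segmentation support when the firms meet repeatedly? This has been studied for particular families of information structures and in simulations.\footnote{See \citet{LS07}, \citet{MT19} and \citet{XZZ26b}. Section~\ref{sec:discussion} discusses the closest theoretical work.} We answer it over all segmentations and all equilibria of the repeated version of the game in \citet{XZZ26a}, which has $n$ firms, zero costs and a unit mass of consumers with bounded WTP. We assume that profits are observed after each period.

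Theorem~\ref{thm:main} gives the largest industry profit, the smallest consumer surplus, and one private segmentation that attains both. With pure uniform prices, collusion needs a discount factor $\delta\ge1-1/n$. Here profit is positive at every $\delta>0$. We also obtain a closed formula for the discount factor at which the firms can take the entire surplus. It is $(1-1/n)^2$ for linear demand, and it is arbitrarily close to zero in other bounded markets.

Theorem~\ref{thm:public} isolates the role of privacy. If labels are public and ties are split equally, the firms can earn exactly a fraction $\phi(\delta)$ of what a monopolist would earn with the same labels, where $\phi$ depends only on $n$ and $\delta$. The largest profit is therefore $\phi(\delta)$ times the \emph{uniform monopoly profit} without data, and $\phi(\delta)$ times the \emph{mean} WTP with the best public data. With the best private data it is asymptotic, as $\delta\to0$, to $\phi(\delta)$ times the \emph{highest} WTP.

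Theorem~\ref{thm:one} turns to markets with one consumer per period, where a mediator enforces a stationary trigger scheme. For every $n\ge3$ we find the exact leading term of the largest profit as $\delta\to0$. It is of order $\delta^{n-1}$. If WTP is bounded away from zero, the profit of a duopoly is exponentially small in $1/\delta$. A third firm then helps an impatient cartel.

\section{Model and Main Results}

There are $n\ge2$ firms with zero cost, and we write $k:=n-1$. A unit mass of consumers with unit demand has WTP $\omega$, with distribution $\mu$ on $(0,\ow]$. Here $\ow<\infty$ is the top of the support. Let $D(a):=\mu([a,\infty))$.

A \emph{segmentation} is a measurable map $\pi:(0,\ow]\to\Delta(\mathbb{R}^n)$ that assigns labels $\mathbf m=(m_1,\dots,m_n)$ to each consumer. Firm $i$ sees only $m_i$. It chooses a measurable \emph{pricing rule} $\sigma_i:\mathbb{R}\to\Delta(\mathbb{R}_+)$. For a consumer who faces prices $\mathbf p$, put
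\[
\up:=\min_j p_j,\qquad T:=\min\{\up,\omega\}.
\]
Firm $i$ earns $q_i(\mathbf p,\omega)\ge0$ from her, where $q_i$ is measurable and
\begin{equation}\label{eq:q}
q_i(\mathbf p,\omega)=0\ \text{ if }p_i>T,\qquad \sum_j q_j(\mathbf p,\omega)=\up\ \text{ if }\up\le\omega .
\end{equation}
Thus ties may be broken in any way. Her surplus is $\omega-T$, and she pays either $T$ or nothing. Firm $i$'s profit is $Q_i:=\E[q_i]$.

This stage game is played at $t=0,1,\dots$ with new consumers, and $(Q_1,\dots,Q_n)$ is publicly observed after each period. Firms may randomize over pricing rules, with strategies jointly measurable in the history, the randomization and the label. Firm $i$ maximizes the expectation of $(1-\delta)\sum_t\delta^tQ_{i,t}$, where $\delta\in(0,1)$. \emph{Industry profit} is the sum of these payoffs. Probabilities in period $t$ are taken over the path of play and a random consumer of that period. A \emph{trigger equilibrium} is a perfect public equilibrium in which the firms use fixed rules until an unexpected profit vector appears, and charge zero from then on. Let $\rho:=\delta/(1-\delta)$.

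\subsection{The Optimal Segmentation}

For $\eps>0$, consider the system
\begin{equation}\label{eq:system}
S_\eps(a)=\min\Big\{D(a),\frac{K_\eps(a)}{ka}\Big\},\qquad K_\eps(a)=\eps+\int_a^\infty S_\eps(s)\,ds,\qquad a>0.
\end{equation}
The minimum is Lipschitz in $K_\eps$ on each interval $[l,\ow]$ with $l>0$. Picard iteration downward from $K_\eps(\ow)=\eps$ therefore gives a unique solution with $K_\eps\ge\eps$. The function $S_\eps$ is nonincreasing and left-continuous, vanishes above $\ow$, and has $S_\eps(0+)=1$. Hence $S_\eps(a)=G_\eps([a,\infty))$ for a distribution $G_\eps$ on $(0,\ow]$. Denote its mean by
\[
F(\eps):=\int_0^\infty S_\eps(a)\,da .
\]
We will see that $F(\eps)$ is the largest profit in one period when the firms' gains from deviating add up to at most $\eps$. Finally, define
\[
\Gamma:=\sup_{a>0}\big\{kaD(a)-\E(\omega-a)^+\big\},\qquad
\phi(\delta):=\begin{cases}n(1-\delta)(n\delta/k)^k&\text{if }\delta\le k/n,\\ 1&\text{if }\delta>k/n.\end{cases}
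\]

\begin{theorem}\label{thm:main}
The equation $\eps=\rho F(\eps)$ has a unique positive solution $\eps^*$. Let $\Pi^*:=F(\eps^*)>0$.
\begin{enumerate}
\item[(i)] Under any segmentation, in any period of any Nash equilibrium, $\Pr(T\ge a)\le S_{\eps^*}(a)$ for all $a>0$. In particular, industry profit is at most $\Pi^*$ and consumer surplus is at least $\E\omega-\Pi^*$.
\item[(ii)] Some segmentation has a trigger equilibrium in which every consumer buys and the transaction price has distribution $G_{\eps^*}$. Across segmentations, the set of equilibrium industry profits is $[0,\Pi^*]$.
\item[(iii)] The firms can take the entire surplus, $\Pi^*=\E\omega$, if and only if
\[
\delta\ge\delta^*:=\frac{\Gamma}{\Gamma+\E\omega}.
\]
\item[(iv)] For fixed $n$ and $\mu$, $\Pi^*\sim\phi(\delta)\,\ow$ as $\delta\to0$. If $\mu$ is a point mass, then $\Pi^*=\phi(\delta)\,\ow$ for every $\delta$.
\end{enumerate}
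\end{theorem}

\begin{proof}
Steps 1 to 3 establish the bound. Step 4 constructs the segmentation, and Step 5 collects the conclusions.

\step{Step 1: a comparison principle.}
Call a random variable $X\ge0$ \emph{$\eps$-admissible} if, for all $a>0$,
\begin{equation}\label{eq:adm}
\Pr(X>a)\le D(a)\qquad\text{and}\qquad ka\Pr(X>a)\le\eps+\E(X-a)^+ .
\end{equation}
By \eqref{eq:system}, a variable with distribution $G_\eps$ is $\eps$-admissible. We claim that every $\eps$-admissible $X$ satisfies
\begin{equation}\label{eq:comparison}
\Pr(X\ge a)\le S_\eps(a)\ \text{ for all }a>0,\qquad\text{and hence}\qquad \E X\le F(\eps).
\end{equation}
Let $L(a):=\eps+\E(X-a)^+$ and $u:=(L-K_\eps)^+$. Then
\[
\Pr(X>s)\le\min\Big\{D(s),\frac{L(s)}{ks}\Big\}\le S_\eps(s)+\frac{u(s)}{ks}.
\]
Integrating over $[a,\ow]$ gives $u(a)\le\int_a^{\ow}u(s)/(ks)\,ds$. So $u=0$ by Gr\"onwall's inequality, and $\Pr(X>s)\le S_\eps(s)$. Letting $s\uparrow a$ proves \eqref{eq:comparison}.

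\step{Step 2: the function $F$ and the fixed point.}
The conditions \eqref{eq:adm} are linear in $\eps$ and the distribution of $X$. Applying \eqref{eq:comparison} to a mixture of $G_\eps$ and $G_{\eps'}$ shows that $F$ is concave. We next show that
\begin{equation}\label{eq:Fasym}
F(\eps)\sim n\,\ow^{1/n}(\eps/k)^{k/n}\qquad\text{as }\eps\to0 .
\end{equation}
Since $-K_\eps'(a)\le K_\eps(a)/(ka)$ almost everywhere, $a^{1/k}K_\eps(a)$ is nondecreasing. For $a\le\ow$ this gives $F(\eps)\le a+K_\eps(a)\le a+\eps(\ow/a)^{1/k}$. At $a=\ow^{1/n}(\eps/k)^{k/n}$ the last expression equals $na$, which is the upper bound in \eqref{eq:Fasym}.

For $0<y\le h$, let $Y_{y,h}$ take values in $[y,h]$, with $\Pr(Y_{y,h}\ge a)=(y/a)^{n/k}$ on that interval. Put $e:=ky^{n/k}h^{-1/k}$. Integration gives
\begin{equation}\label{eq:pareto}
\E Y_{y,h}=ny-e,\qquad ka\Pr(Y_{y,h}\ge a)-\E(Y_{y,h}-a)^+\le e\quad\text{for all }a>0,
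\end{equation}
with equality for $a\in[y,h]$. Fix $0<l<h<\ow$ and take $y=h^{1/n}(\eps/k)^{k/n}$, so that $e=\eps$. Let $X$ be drawn as $Y_{y,h}$ with probability $D(l)$ and equal zero otherwise. When $\eps$ is so small that $(y/l)^{n/k}\le D(h)$, this $X$ is $\eps$-admissible. Hence $F(\eps)\ge D(l)(ny-\eps)$. Letting $\eps\to0$, and then $l\to0$ and $h\to\ow$, proves \eqref{eq:Fasym}.

The concave function $\rho F(\eps)-\eps$ is positive near zero by \eqref{eq:Fasym}. It is negative for large $\eps$ because $F\le\ow$. So it has a unique positive zero $\eps^*$, and
\begin{equation}\label{eq:fixed}
0<v\le F(\rho v)\quad\Longrightarrow\quad v\le\eps^*/\rho=\Pi^*.
\end{equation}

\step{Step 3: the bound.}
Fix a segmentation and a Nash equilibrium. Let $\Pi_t$ be the expected total profit in period $t$, and let $\overline\Pi:=\sup_t\Pi_t$. Fix $t$ and $a>0$. Suppose firm $i$ conforms before $t$, replaces each price $p_i$ by $\min\{p_i,a\}$ in period $t$, and charges zero afterwards.

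From a consumer with $T>a$ the firm now earns $a$. On a consumer with $T\le a$ it loses nothing, since either its price is unchanged or $p_i>T$ and it earned zero. So the period-$t$ gains from the $n$ deviations add up to at least
\begin{equation}\label{eq:cap}
\E[na-T;\,T>a]=ka\Pr(T>a)-\E(T-a)^+ .
\end{equation}
In equilibrium this cannot exceed the total future loss $\sum_{s>t}\delta^{s-t}\Pi_s\le\rho\overline\Pi$. Since also $T\le\omega$, the variable $T$ is $\eps$-admissible for every positive $\eps\ge\rho\overline\Pi$.

If $\overline\Pi>0$, then $\Pi_t\le\E T\le F(\rho\overline\Pi)$ for all $t$, and \eqref{eq:fixed} gives $\overline\Pi\le\Pi^*$. This inequality also holds if $\overline\Pi=0$. Therefore $T$ is $\eps^*$-admissible in every period, and (i) follows from \eqref{eq:comparison}.

\step{Step 4: the segmentation.}
Fix any $\eps>0$ and drop it from the subscripts. Define a measure on $(0,\ow]\cup\{\infty\}$ and its tail by
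\[
\beta(dr):=r\,G(dr)+\eps\,\mathrm{dirac}_\infty(dr),\qquad B(a):=\beta([a,\infty])=K(a)+aS(a).
\]
Let $U$ be uniform on $(0,1)$, and represent WTP as $\omega=\max\{a:D(a)\ge U\}$. The function $K(a)/(ka)$ decreases strictly and continuously from $\infty$ to $0$. Define $A$ and $P$ by
\[
\frac{K(A)}{kA}=U,\qquad P:=\min\{\omega,A\}.
\]
Then $P\ge a$ if and only if $U\le S(a)$, so $P$ has distribution $G$. Also $\Pr(A\ge s)=\min\{1,K(s)/(ks)\}$. Differentiating shows that $A$ has a density, which is at most $B(s)/(ks^2)$.

Each consumer is labeled as follows.
\begin{itemize}
\item One firm, her \emph{leader}, is drawn uniformly and independently of $U$. It receives the label $P$.
\item The other $k$ firms, her \emph{followers}, receive independent draws from the distribution $\beta(\,\cdot\cap[A,\infty])/B(A)$.
\end{itemize}
Firms are not told their roles. The conditional distribution of the labels given $\omega$ is a segmentation, once the label $\infty$ is coded as the number $\ow+1$. A firm \emph{obeys} if it charges its label.

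Because $A$ is atomless, the followers' labels exceed $A\ge P$ almost surely. So when all firms obey, the leader sells at the price $P$. Each firm earns $\beta(E)/n$ on any Borel set $E$ of finite labels, and nothing on the label $\infty$. Its total is $F(\eps)/n$.

Against obedient rivals, a price $a$ earns firm $i$ at most $a\mathbf 1\{Z_i\ge a\}$, where $Z_i:=\min\{\omega,\min_{j\ne i}m_j\}$. We claim that for every $a>0$ and every Borel set $E$ of labels,
\begin{equation}\label{eq:key}
a\Pr(m_i\in E,\ Z_i\ge a)\le\beta(E)/n .
\end{equation}
By additivity it suffices to treat two cases.

\emph{Price cuts: $E\subset[a,\infty]$.} The firm is the leader with a label in $E$ with probability $G(E)/n$. If it is a follower, $Z_i\ge a$ requires $A\ge a$. Using the density bound and Fubini's theorem, with $1/\infty=0$,
\begin{align*}
\Pr(m_i\in E,\ Z_i\ge a)&\le\frac{G(E)}n+\frac kn\int_a^\infty\frac{\beta(E\cap[s,\infty])}{B(s)}\,\frac{B(s)}{ks^2}\,ds\\
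&=\frac{G(E)}n+\frac1n\int_E\Big(\frac1a-\frac1r\Big)\beta(dr)=\frac{\beta(E)}{na}.
\end{align*}

\emph{Price increases: $E\subset(0,a)$.} A follower with a label in $E$ has $Z_i\le P\le m_i<a$. A leader with a label in $E$ can have $Z_i\ge a$ only if $P=A<a\le\omega$. In that event, every $s\in[A,a]$ satisfies
\[
\frac{K(s)}{ks}\le U\le D(s).
\]
By \eqref{eq:system}, $S(s)=K(s)/(ks)$ on $[A,a]$. On this interval $K(s)$ is therefore proportional to $s^{-1/k}$, and $B=nK/k$. Given $U$, all $k$ followers have labels of at least $a$ with probability $(B(a)/B(A))^k=P/a$. Hence
\[
\Pr(m_i\in E,\ Z_i\ge a)\le\frac1n\,\E\Big[\frac Pa;\,P\in E\Big]=\frac{\beta(E)}{na},
\]
which proves \eqref{eq:key}.

The distribution of $m_i$ dominates the measure $G/n$ and has an atom at $\infty$. So $\beta/n$ has a density $g$ with respect to it. By \eqref{eq:key}, almost surely $a\Pr(Z_i\ge a\mid m_i)\le g(m_i)$ for all rational $a>0$, and then for all $a>0$ by left-continuity. Thus no pricing rule earns more than $\beta(E)/n$ on $E$. We have shown:
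\begin{equation}\label{eq:property}
\parbox{0.84\textwidth}{Against obedient rivals, a deviation gains nothing on the finite labels, and it gains at most $\eps/n$ on the label $\infty$.}
\end{equation}

\step{Step 5: conclusions.}
For (ii), use Step 4 with $\eps=\eps^*$. The firms obey as long as every past profit has equaled $\Pi^*/n$, and they charge zero otherwise. Zero prices are an equilibrium of the stage game. On the path, a deviation that raises current profit is observed. It gains at most $\eps^*/n$ and forfeits $\rho\Pi^*/n=\eps^*/n$. By the one-shot deviation principle, this is a trigger equilibrium. To obtain $\lambda\Pi^*$ with $\lambda\in[0,1]$, apply the construction to a random fraction $\lambda$ of consumers, and give the rest the label $0$ at every firm. Gains and losses are both multiplied by $\lambda$.

For (iii), note that $\Pi^*=\E\omega$ holds exactly when $S_\eps=D$ solves \eqref{eq:system} for $\eps=\rho\E\omega$. This means $kaD(a)\le\rho\E\omega+\E(\omega-a)^+$ for all $a>0$, which is $\delta\ge\delta^*$.

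For (iv), we have $\eps^*\le\rho\ow\to0$. Substituting $\eps^*=\rho\Pi^*$ in \eqref{eq:Fasym} and solving gives $\Pi^*\sim n(n\rho/k)^k\,\ow\sim\phi(\delta)\ow$. Now let $\mu$ be a point mass. Then $\delta^*=k/n$, which settles the case $\delta\ge k/n$. For smaller $\delta$, take $y=(n\delta/k)^k\ow$ and $h=\ow$ in \eqref{eq:pareto}, so that $e=n\delta y$. The distribution of $Y_{y,h}$ solves \eqref{eq:system} with $\eps=e$, and its mean is $n(1-\delta)y=e/\rho$. So $\eps^*=e$ and $\Pi^*=\phi(\delta)\ow$.
\end{proof}

The segmentation hides each rival's customers among a firm's own higher-paying customers, so undercutting costs at least as much as it brings in. All the temptation to deviate is collected on the single label $\infty$, where future profit offsets it. Step 3 uses only ex ante deviations. Part (i) therefore also holds under any other monitoring structure, with a segmentation that depends on the history, and with a mediator who sends private messages.

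\paragraph{Linear demand.}
If $\omega$ is uniform on $(0,1]$, then $\Gamma=k^2/(4k+2)$ and
\[
\delta^*=(1-1/n)^2 .
\]
A duopoly can thus take the whole surplus at $\delta=1/4$. For an example below this threshold, let $n=2$ and $\delta=11/57$. Then $\eps^*=11/98$, and $S_{\eps^*}(a)$ equals $36/(343a^2)$ on $[3/7,6/7]$ and $1-a$ elsewhere in $(0,1]$. Only consumers with intermediate WTP receive a discount, and $\Pi^*=23/49$ is about $94\%$ of the surplus.

\paragraph{Full extraction by impatient firms.}
Take any $d\in(0,k/n]$, and let $\mu$ be the distribution of $Y_{y,1}$ with $y=(nd/k)^k$. By \eqref{eq:pareto}, $\Gamma=ndy$ and $\E\omega=n(1-d)y$, so $\delta^*=d$. Hence at every positive discount factor there is a bounded market in which the firms can leave consumers with nothing.

\subsection{Public Segmentation}

A segmentation is \emph{public} if all firms always receive the same label $m$. For such a segmentation let
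\[
D_m(p):=\Pr(\omega\ge p\mid m),\qquad R_m:=\max_p pD_m(p),\qquad R(\pi):=\E R_m .
\]
Thus $R(\pi)$ is the profit of a monopolist who sees $m$. It is at most $\E\omega$, with equality when $m=\omega$.

\begin{theorem}\label{thm:public}
\begin{enumerate}
\item[(i)] Under a public segmentation $\pi$, industry profit is at most $\phi(\delta)R(\pi)$ in every Nash equilibrium. If ties are split equally, a trigger equilibrium attains this bound.
\item[(ii)] If $\delta<1-1/n$ and $\mu$ is not a point mass, then $\Pi^*>\phi(\delta)\E\omega$. So no public segmentation is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We measure prices by the revenue they raise. For $p\ge0$ and $s\in(0,1]$, define
\[
r_m(p):=\max_{p'\le p}\frac{p'D_m(p')}{R_m},\qquad a_m(s):=\min\{p:pD_m(p)\ge sR_m\}.
\]
The function $pD_m(p)$ is upper semicontinuous and left-continuous. So both maps are well defined and measurable, the price $a_m(s)$ raises revenue exactly $sR_m$, and $r_m(a_m(s))=s$.

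Fix an equilibrium and a period, and put $X:=r_m(\up)$. Given $m$, prices are independent of $\omega$. Expected total profit given $(m,\mathbf p)$ is therefore at most $R_mX$. Let firm $i$ charge $a_m(s)$ whenever $r_m(p_i)>s$. If $X>s$, it undercuts every rival and earns $sR_m$. If $X\le s$, either its price is unchanged or it was not the lowest. The $n$ gains thus add up to at least $\E[R_m(ns-X);X>s]$. As in Step 3, this is at most $\rho\overline\Pi$.

Reweight the probability by $R_m/R(\pi)$, and suppose $v:=\overline\Pi/R(\pi)>0$. Then $X$ is $\rho v$-admissible for the market in which all consumers have WTP $1$, and its mean is at least $\Pi_t/R(\pi)$. Applying \eqref{eq:comparison}, \eqref{eq:fixed} and Theorem~\ref{thm:main}(iv) to that market gives $v\le\phi(\delta)$.

To attain the bound, put $y:=\min\{1,(n\delta/k)^k\}$. For each consumer, firm $i$ independently draws $X_i\in[y,1]$ with $\Pr(X_i\ge s)=(y/s)^{1/k}$ on that interval, and it charges $a_m(X_i)$. The minimum of the $X_i$ is distributed as $Y_{y,1}$, whose mean is $\phi(\delta)$. By symmetry each firm earns $\phi(\delta)R(\pi)/n$. A price $p$ with $r_m(p)=s>0$ sells only if $X_j\ge s$ for every rival $j$, so it earns at most $sR_m\min\{1,y/s\}\le yR_m$. A deviator's payoff is thus at most $(1-\delta)yR(\pi)\le\phi(\delta)R(\pi)/n$.

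(ii) The number $\Pi^*$ does not depend on the tie rule, so let ties be split equally. With $m=\omega$, the equilibrium above has $T=\omega Y$, where $Y$ is independent of $\omega$ and distributed as $Y_{y,1}$ with $y<1$. By Theorem~\ref{thm:main}(i), $\Pi^*\ge\phi(\delta)\E\omega$. Suppose equality holds. Then $T$ has distribution $G_{\eps^*}$ and $\eps^*=\rho\phi(\delta)\E\omega$.

Choose $a\in(y\ow,\ow)$ with $\mu((0,a))>0$. Since $D(a)>0$ and $\Pr(Y<a/\ow)>0$, we have $\Pr(T\ge a)<D(a)$. Conditioning on $\omega$ and using \eqref{eq:pareto}, we also have
\[
ka\Pr(T\ge a)-\E(T-a)^+\le\rho\phi(\delta)\,\E[\omega;\,\omega\ge a]<\eps^* .
\]
So $S_{\eps^*}(a)$ is strictly below both terms of the minimum in \eqref{eq:system}, a contradiction.
\end{proof}

\subsection{One Consumer per Period}

With a mass of consumers, a firm weighs one punishment against its gains on all labels together. With a single consumer, it decides after seeing her label, so the incentive constraint must hold label by label. We study this case in the mediation framework of \citet{OSW24}, with random WTP added.

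A \emph{scheme} is a joint distribution of $(\omega,\mathbf p)$ with $\omega\sim\mu$, where $p_i$ is firm $i$'s private label and recommended price. Its profit is $\sum_i\E q_i$. It is \emph{$x$-obedient} if a penalty $x$ deters all deviations: for every $i$ and every measurable $f:\mathbb{R}_+\to\mathbb{R}_+$,
\[
\E\big[q_i(f(p_i),\mathbf p_{-i},\omega)-q_i(\mathbf p,\omega)\big]\le x\Pr(f(p_i)\ne p_i).
\]
Let $W_n(x)$ be the supremum of profit over $x$-obedient schemes.

A \emph{stationary trigger scheme} is a scheme that gives every firm the same profit $\Pi/n$ and is drawn independently in every period. The mediator announces any disobedience, after which prices are zero forever. It is an equilibrium exactly when it is $(\rho\Pi/n)$-obedient. Let $V_n(\delta)$ be the supremum of $\Pi$ over these equilibria.

\begin{theorem}\label{thm:one}
\begin{enumerate}
\item[(i)] Fix $n\ge3$ and $\mu$. As $x\to0$ and $\delta\to0$, respectively,
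\[
W_n(x)\sim\ow^{1/n}\big((n-2)x\big)^{(n-1)/n},\qquad V_n(\delta)\sim\ow\Big(\frac{(n-2)\delta}{n}\Big)^{n-1}.
\]
\item[(ii)] If $\omega\ge\ow/\kappa$ almost surely for some $\kappa\ge1$, then $W_2(x)=O(x\log(1/x))$ as $x\to0$, and
\[
V_2(\delta)\le2\ow\exp\Big(-\frac{(1-\delta)^2}{2\kappa\delta}\Big).
\]
\end{enumerate}
Under the condition in (ii), each fixed $n\ge3$ therefore has $W_2(x)=o(W_n(x))$ and $V_2(\delta)=o(V_n(\delta))$ in these limits.
\end{theorem}

\begin{proof}
\emph{Lower bound on $W_n$.}
Let $n\ge3$. With probability $1/n$, use the labels of Step 4 with $\eps=k(n-2)x$. Otherwise give two uniformly drawn firms the label $0$ and the others the label $\infty$, coded as before. A firm with label $0$ faces a rival who charges zero, so it cannot gain. By \eqref{eq:property}, it cannot gain on the other finite labels either. On the label $\infty$ its ex ante gain is at most $\eps/n^2=xk(n-2)/n^2$, and this label has probability at least $k(n-2)/n^2$. So the scheme is $x$-obedient. By \eqref{eq:Fasym}, its profit is
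\begin{equation}\label{eq:decoy}
\tfrac1nF\big(k(n-2)x\big)\sim\ow^{1/n}\big((n-2)x\big)^{k/n}.
\end{equation}

\step{Upper bound on $W_n$.}
For any $n\ge2$, take an $x$-obedient scheme with profit $W$. Put $H(a):=\E(T-a)^+$ and $J(a):=\sum_i\Pr(p_i>a)\le n$. By \eqref{eq:cap} and obedience,
\begin{equation}\label{eq:interim}
ka\Pr(T>a)\le H(a)+xJ(a).
\end{equation}
Equivalently, $-(a^{1/k}H(a))'\le xJ(a)\,(a^{1/k})'$ almost everywhere. Since $H(\ow)=0$,
\begin{equation}\label{eq:integrated}
a^{1/k}H(a)\le x\int_a^{\ow}J(s)\,d(s^{1/k}),\qquad 0<a\le\ow .
\end{equation}

Now take any sequence of such schemes with $x\to0$. Fix $\gamma\in(k/n,1)$, and put
\[
b:=x^\gamma,\qquad z:=\Pr(T>b),\qquad I:=\int_0^{\ow}J(s)\,d(s^{1/k}).
\]
For every $a>0$ we have $T\le b+a\mathbf 1\{T>b\}+(T-a)^+$. Hence $W\le b+az+xIa^{-1/k}$. Taking the infimum over $a$ gives
\begin{equation}\label{eq:Wbound}
W\le b+nz^{1/n}(xI/k)^{k/n}.
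\end{equation}
In particular $W\to0$. To bound $I$, fix $a\in(0,\ow]$ and consider two more deviations.

First, let a firm replace every price above $a$ by $b$. Adding the obedience constraints gives
\[
b\sum_i\Pr(p_i>a,\ T>b)\le\E[T;\,T>a]+nx .
\]
The right side is $O(x)$ by \eqref{eq:interim} and \eqref{eq:integrated}. Since $x/b\to0$, the sum on the left tends to zero.

Second, let $C$ be the event that at least $n-1$ prices exceed $a$. Let a firm always charge some $l\in(0,a]$. Adding the constraints gives $l\Pr(C,\ \omega\ge l)\le W+nx\to0$. Thus $\limsup\Pr(C)\le\mu((0,l))$ for every such $l$, and so $\Pr(C)\to0$.

These two facts imply
\[
J(a)\le(n-2)(1-z)+n\Pr(C)+\sum_i\Pr(p_i>a,\ T>b)=(n-2)(1-z)+o(1).
\]
Bounded convergence, applied to $(J-(n-2)(1-z))^+$, yields $I\le\ow^{1/k}(n-2)(1-z)+o(1)$. The inequality of arithmetic and geometric means gives $nz^{1/n}((1-z)/k)^{k/n}\le1$. Since $b=o(x^{k/n})$, \eqref{eq:Wbound} becomes
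\[
W\le\ow^{1/n}\big((n-2)x\big)^{k/n}+o(x^{k/n}).
\]

\step{The value $V_n$.}
Let $n\ge3$. An equilibrium with profit $\Pi>0$ has $x=\rho\Pi/n\le\rho\ow/n$. So, uniformly over equilibria as $\delta\to0$,
\[
\Pi\le(1+o(1))\,\ow^{1/n}\big((n-2)\rho\Pi/n\big)^{k/n},
\]
that is, $\Pi\le(1+o(1))\,\ow((n-2)\rho/n)^k$. Conversely, Step 2 gives a positive solution of $\eps=k(n-2)\rho F(\eps)/n^2$. The scheme in \eqref{eq:decoy} with this $\eps$ has profit $\Pi=F(\eps)/n$, shared equally, and $x=\rho\Pi/n$. It is therefore an equilibrium, and by \eqref{eq:decoy} it meets the bound asymptotically. As $\rho\sim\delta$, this proves (i).

\step{Two firms.}
Let $a\le\ow$. A firm that always charges $a/\kappa$ sells whenever its rival's price exceeds $a$. Obedience gives $J(a)\le\kappa(W+2x)/a$. Suppose $W>0$, and use \eqref{eq:integrated} at $a=W/2$, where $H(a)\ge W/2$. This gives
\[
W^2\le4\kappa x(W+2x)\log(2\ow/W).
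\]
So either $W\le2x$ or $W\le8\kappa x\log(\ow/x)$. With $x=\rho W/2$, the same inequality reads $1\le2\kappa\rho(1+\rho)\log(2\ow/W)$, which is the bound on $V_2$.
\end{proof}

The third firm matters because two firms that charge zero discipline each other. The remaining firms can then be told to stay out in periods when there is nothing to steal. This makes the same instruction easy to obey in the rare periods when the price is high.

\section{Discussion and Future Work}\label{sec:discussion}

Theorem~\ref{thm:main} extends the static results of \citet{JS15} and \citet{XZZ26a} to repeated play. The zero-profit conclusion of the latter corresponds to $F(0+)=0$. The deviation in Step 3 is the one used there. It also appears in \citet{BBM17,BBM21}, who turn it into tight stochastic bounds on bids and prices across information structures in static games. We follow their plan of solving a relaxed problem and then implementing its solution. The idea of deterring price cuts by pooling a firm's customers with its rivals' is due to \citet{EGKL26}, in a static market with differentiated goods. The pooling of incentive constraints across markets goes back to \citet{BW90}.

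When all consumers have the same WTP, the one-period bound $F$ is known. \citet[Theorem 4]{Agrawal26} obtains it, up to a grid error, for approximate correlated equilibria of first-price auctions, by a Gr\"onwall argument. It is attained by the approximate equilibria of \citet{BM04}, which we also use in Theorem~\ref{thm:public}. With heterogeneous WTP, Theorem~\ref{thm:public}(ii) shows that applying this solution segment by segment is strictly suboptimal whenever $\delta<1-1/n$. The main new ingredient is the private segmentation of Step 4, which controls price cuts and price increases at once for an arbitrary $\mu$.

That ignorance can help a cartel is a theme of \citet{SW18} and \citet{KNO24}. \citet{SW26} find the cartel-optimal disclosure of a market-wide demand or cost state, whereas our labels are specific to a consumer and a firm. \citet{OSW24} solve the mediation problem exactly for two symmetric firms under complete information, so Theorem~\ref{thm:one}(ii) serves mainly as a comparison. To our knowledge, the sharp asymptotics for $n\ge3$ are new even when WTP is known.

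Several questions remain. Theorem~\ref{thm:main} determines the range of industry profit, but not all the ways to divide it, and it assumes equal costs. Theorem~\ref{thm:one} is asymptotic and concerns stationary trigger schemes. With one consumer per period, the bound $\Pi^*$ still applies to every equilibrium, by the argument of Step 3. So for $n\ge3$, history-dependent schemes can improve only the constant in front of $\delta^{n-1}$. Whether they can change the order of magnitude for two firms is open.

\begin{thebibliography}{99}

\bibitem[Agrawal(2026)]{Agrawal26}
Agrawal, S. (2026). Square-root revenue loss of approximate correlated equilibria in first-price auctions. arXiv:2612.32572.

\bibitem[Baye and Morgan(2004)]{BM04}
Baye, M.~R. and J.~Morgan (2004). Price dispersion in the lab and on the internet: Theory and evidence. \emph{RAND Journal of Economics} 35(3), 449--466.

\bibitem[Bergemann et~al.(2015)]{BBM15}
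Bergemann, D., B.~Brooks, and S.~Morris (2015). The limits of price discrimination. \emph{American Economic Review} 105(3), 921--957.

\bibitem[Bergemann et~al.(2017)]{BBM17}
Bergemann, D., B.~Brooks, and S.~Morris (2017). First-price auctions with general information structures: Implications for bidding and revenue. \emph{Econometrica} 85(1), 107--143.

\bibitem[Bergemann et~al.(2021)]{BBM21}
Bergemann, D., B.~Brooks, and S.~Morris (2021). Search, information, and prices. \emph{Journal of Political Economy} 129(8), 2275--2319.

\bibitem[Bernheim and Whinston(1990)]{BW90}
Bernheim, B.~D. and M.~D. Whinston (1990). Multimarket contact and collusive behavior. \emph{RAND Journal of Economics} 21(1), 1--26.

\bibitem[Elliott et~al.(2026)]{EGKL26}
Elliott, M., A.~Galeotti, A.~Koh, and W.~Li (2026). Market segmentation through information.

\bibitem[Jann and Schottm\"uller(2015)]{JS15}
Jann, O. and C.~Schottm\"uller (2015). Correlated equilibria in homogeneous good Bertrand competition. \emph{Journal of Mathematical Economics} 57, 31--37.

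\bibitem[Kawai et~al.(2024)]{KNO24}
Kawai, K., J.~Nakabayashi, and J.~Ortner (2024). The value of privacy in cartels: An analysis of the inner workings of a bidding ring. Working paper.

\bibitem[Liu and Serfes(2007)]{LS07}
Liu, Q. and K.~Serfes (2007). Market segmentation and collusive behavior. \emph{International Journal of Industrial Organization} 25(2), 355--378.

\bibitem[Mikl\'os-Thal and Tucker(2019)]{MT19}
Mikl\'os-Thal, J. and C.~Tucker (2019). Collusion by algorithm: Does better demand prediction facilitate coordination between sellers? \emph{Management Science} 65(4), 1552--1561.

\bibitem[Ortner et~al.(2024)]{OSW24}
Ortner, J., T.~Sugaya, and A.~Wolitzky (2024). Mediated collusion. \emph{Journal of Political Economy} 132(4), 1247--1289.

\bibitem[Sugaya and Wolitzky(2018)]{SW18}
Sugaya, T. and A.~Wolitzky (2018). Maintaining privacy in cartels. \emph{Journal of Political Economy} 126(6), 2569--2607.

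\bibitem[Sugaya and Wolitzky(2026)]{SW26}
Sugaya, T. and A.~Wolitzky (2026). Collusion with optimal information disclosure. Working paper, March 2026.

\bibitem[Xu et~al.(2026a)]{XZZ26a}
Xu, Z., M.~Zhang, and W.~Zhao (2026a). A note on market segmentation and Bertrand competition. arXiv:2608.07918.

\bibitem[Xu et~al.(2026b)]{XZZ26b}
Xu, Z., M.~Zhang, and W.~Zhao (2026b). Artificial intelligence, data and competition. arXiv:2403.06150, version of August 2026.

\end{thebibliography}

\end{document}
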